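\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Quad}{\textup{\textsc{Quad}}}

\title{Tight Conditional Lower Bounds for Counting Solutions of the
General Exact Satisfiability Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the General Exact Satisfiability problem, every clause prescribes how many
of its literals must be true. We allow these demands to be unbounded and
study the time needed to count the solutions of a formula with $m$ clauses and
length $\ell$. Assume that at least one of Knapsack (Subset Sum) and Max-Cut
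has no randomised subexponential algorithm. We prove that there is a constant
$c>0$ such that the solutions cannot be counted, exactly or modulo any fixed
prime, in time $2^{cm^2}\ell^{O(1)}$, even if no literal is negated or repeated
within a clause. If a literal may occur $\Delta$ times in a clause, time
$f(m)\Delta^{cm^2}\ell^{O(1)}$ is impossible for every function $f$, although
satisfiability is known to be decidable in time $f(m)\Delta^{m+1}\ell^{O(1)}$.

Both lower bounds are tight up to the constant in the exponent. For counting
modulo a fixed prime this holds on all formulas. For exact counting it holds
on the class for which we prove hardness, namely formulas without negations
in which no two variables have the same occurrences. In particular, our
assumption implies the counting version of the ILP Hypothesis of Rohwedder
and W\k{e}grzycki.
\end{abstract}

\section{Introduction}

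\noindent
Cardinality constraints are among the most common constraints in
propositional modelling. The simplest one requires exactly one literal of a
clause to be true, and it defines the Exact Satisfiability problem, XSAT. In
General Exact Satisfiability, GXSAT, a $C^j$ clause requires exactly $j$ true
literals, and we call $j$ its demand. The restriction to demands at most $i$
is called G$i$XSAT. Equivalently, one looks for a $0/1$ solution of a system
of linear equations whose coefficients record how often each literal occurs.

Dahll\"of \cite{D05} and later Hoi and Stephan \cite{HS21} studied these
problems in terms of the number $n$ of variables. For $i=2,3,4$, Hoi and
Stephan obtained the bases $1.3674$, $1.5687$ and $1.6545$ in polynomial
space, and bases below $\sqrt2$ in exponential space. They placed G$i$XSAT
between XSAT and Knapsack and expected the difficulty to grow with $i$. For
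fixed $i$, the situation changed in 2026. Building on a preprint of OpenAI
that refutes the Exponential Time Hypothesis (ETH), Chen, Jiang and Zhu
\cite{CJZ26} count the solutions of G$i$XSAT in time $2^{o(n)}$ times a
polynomial. It remains to understand how much of the difficulty of Knapsack
appears when the demands grow.

We study this question in terms of the number $m$ of clauses. In this
introduction we omit factors that are polynomial, of fixed degree, in the
length of the formula. The solutions of XSAT can be counted in time $2^m$
\cite{BH08}, and dynamic programming gives $(i+1)^m$ for G$i$XSAT. If the
demands are unbounded and a literal occurs at most $\Delta$ times in a clause,
the algorithm of Eisenbrand and Weismantel \cite{EW20} decides satisfiability
in time $(m\Delta)^{O(m^2)}$.

Whether the square in this exponent is necessary has received much attention.
The ILP Hypothesis of Rohwedder and W\k{e}grzycki \cite{RW24} states that time
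$2^{O(m^{2-\varepsilon})}$ is impossible for constant $\Delta$. They showed
that it is equivalent to the same statement for binary Closest String and
several other problems. The lower bounds known to us are far smaller. Knop,
Pilipczuk and Wrochna \cite{KPW20} excluded time $2^{o(m\log m)}$ under ETH,
and the lower bound quoted in recent work on counting by Dadush, D\"urr, Hamm,
Schmidt and W\k{e}grzycki \cite{DDHSW26} has the form $\Delta^{m-\varepsilon}$.
Moreover, Chen, Mao and Zhang \cite{CMZ26} have now removed the square from
the exponent of $\Delta$: for every $\varepsilon>0$, they decide
satisfiability in time $f(m)\Delta^{m+\varepsilon}$.

In this paper, we show that counting needs the square, provided that Knapsack
or Max-Cut has no randomised subexponential algorithm. We do not assume ETH.
Under our assumption there are positive constants $c$ for which the following
running times are impossible, both for exact counting and for counting modulo
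a fixed prime:
\begin{itemize}
\item $2^{cm^2}$ when $\Delta=1$ (Theorem~\ref{th:single});
\item $2^{cm^{1+\delta}}$ when $\Delta=1$ and the demands are at most
$2^{m^\delta}$, for any fixed rational $0<\delta\le1$
(Theorem~\ref{th:single});
\item $f(m)\Delta^{cm^2}$, for any function $f$ (Theorem~\ref{th:multi}).
\end{itemize}
The hard formulas have no negations and no two variables with the same
occurrences. On such formulas, dynamic programming matches all three bounds up
to the constant in the exponent. For modular counting, the bounds are matched
on all formulas (Theorem~\ref{th:upper}). The third bound and \cite{CMZ26}
together give a conditional separation of counting from deciding.

The lower bounds also hold when the variables range over the nonnegative
integers. There, feasibility can be decided in time $(m\Delta)^{O(m)}$
\cite{EW20}, so the separation already appears for $0/1$ matrices. In addition,
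we derive lower bounds for exact counting from assumptions on \#3SAT and on
cliques, and we transfer the first bound to counting the solutions of Closest
String. We prove no lower bound for the decision problem.

Our main tool is a reduction that turns Knapsack with $v$ items into counting
queries with only $O(\sqrt v)$ clauses. The number of solutions of a formula
is a coefficient of a product of binomials, with one indeterminate for each
clause. Over a finite field, such a coefficient can be made equal to the sum
of the values of a polynomial. Each clause then acts as a variable that ranges
over the field. A formula with $m$ clauses has room for $2^m$ different kinds
of variables, which is enough to simulate a field with $2^{\Omega(m)}$
elements. Thus $\Omega(m)$ clauses can each carry $\Omega(m)$ bits.

The passage between coefficients and sums over a field is familiar from the
Chevalley--Warning theorem and the polynomial method \cite{A99}. We also use
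the construction of Bose and Chowla \cite{BC62}, the digit splitting and
squaring trick of Abboud, Lewi and Williams \cite{ALW14}, and a removal of
weights in the spirit of Curticapean's block interpolation \cite{C18}. To our
knowledge, the simulation of arbitrary tables by few exact clauses in
Sections~\ref{se:weighted} and~\ref{se:unweighted} is new. The upper bounds use
standard techniques and are included to show tightness.

\section{Preliminaries}

\noindent
Logarithms have base $2$, and $[k]=\{1,\ldots,k\}$. We write $[t^b]P$ for the
coefficient of $t^b=t_1^{b_1}t_2^{b_2}\cdots$ in $P$, and $F^*$ for the
multiplicative group of a field $F$.

\subsection{Definitions}

\begin{definition}
A \emph{$C^j$ clause} is a multiset of literals with \emph{demand} $j$. It is
satisfied if exactly $j$ of its members, counted with repetitions, are true. A
\emph{formula} $\varphi$ is a list of such clauses, and $\#\varphi$ is the
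number of assignments that satisfy all of them. Its \emph{length} $\ell$ is
the total number of variables, clauses and literal occurrences, plus the sum
of the demands.
\end{definition}

\begin{definition}
A formula has \emph{multiplicity} at most $\Delta$, where $\Delta\ge1$, if no
literal occurs more than $\Delta$ times in one clause. For $\Delta=1$ we speak
of a \emph{single occurrence} formula. A formula is \emph{plain} if it has no
negated literals and any two variables occur a different number of times in
at least one clause.
\end{definition}

\noindent
A plain formula is a system $Ay=b$ in which
$A\in\{0,\ldots,\Delta\}^{m\times n}$ has distinct columns, so
$n\le(\Delta+1)^m$. For example, the $C^1$ clause $(x\vee y)$ and the $C^2$
clause $(y\vee z\vee z)$ form a plain formula with columns $(1,0)$, $(1,1)$
and $(0,2)$. Its only solution is $x=z=1$, $y=0$.

If a formula has no negations and each variable occurs in some clause, we may
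also let its variables range over the nonnegative integers. We call this the
\emph{integer reading}. Variables are Boolean unless we say otherwise.

\begin{definition}
A \emph{weighted formula} $\psi$ over a field $F$ is a single occurrence
formula without negations, in which every variable $y_\nu$ occurs and has a
weight $w_\nu\in F^*$. Its \emph{value} is
$Z(\psi)=\sum_y\prod_\nu w_\nu^{y_\nu}$, where $y$ ranges over the solutions.
\end{definition}

\noindent
Suppose that $\psi$ has $k$ clauses with demand vector $b$, and that $y_\nu$
occurs in the clauses indexed by $S_\nu\subseteq[k]$. With
$t_S=\prod_{j\in S}t_j$, we have
\begin{equation}\label{eq:gf}
Z(\psi)=[t^b]\prod_\nu(1+w_\nu t_{S_\nu}).
\end{equation}
In the integer reading, the factors are the power series
$(1-w_\nu t_{S_\nu})^{-1}$ instead.

\begin{definition}
Let $k\ge d\ge2$, $N\ge2$ and $B\ge1$ be integers. A \emph{table system} $W$ of
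arity $d$ with parameters $(k,N,B)$ consists of nonempty sets
$X_1,\ldots,X_k$ of size at most $N$ and, for every $d$-element set
$S\subseteq[k]$, a table
\[
W_S\colon X_S\to\{-B,\ldots,B\},\qquad\text{where }X_S=\prod_{j\in S}X_j.
\]
For $x\in X_1\times\cdots\times X_k$ let $W(x)=\sum_S W_S(x_S)$. We write
$z(W)$ for the number of $x$ with $W(x)=0$.
\end{definition}

\noindent
For example, let $Q$ be an integer polynomial of degree at most $d$ in $v$
Boolean variables, and let $B\ge1$ bound the sum of the absolute values of its
coefficients. Divide the variables into $k$ blocks of size at most
$\lceil v/k\rceil$, and let $X_j$ be the set of assignments to block $j$. Each
monomial meets at most $d$ blocks, so we can put it into one table. The result
is a table system with $N=2^{\lceil v/k\rceil}$ for which $z(W)$ is the number
of Boolean zeros of $Q$. We call this \emph{cutting $Q$ into $k$ blocks}.

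\subsection{Hardness assumption}

\noindent
As in \cite{HS21}, Knapsack means Subset Sum: given nonnegative integers
$a_0,a_1,\ldots,a_v$ in binary, decide whether $\sum_{j\ge1}a_jx_j=a_0$ has a
Boolean solution. For Max-Cut, $v$ is the number of vertices, and the graph may
be dense. We call a problem \emph{subexponential} if, for every
$\varepsilon>0$, a bounded-error randomised algorithm solves it in time
$2^{\varepsilon v}$ times a polynomial in the input length. The recent
algorithms for Knapsack \cite{LY26,O26} still have exponents close to $v/2$.

\begin{definition}
An instance of \Quad{} is a multilinear polynomial of degree at most $2$ in
$v$ variables, with integer coefficients of absolute value at most $v^6$. The
question is whether it has a zero in $\{0,1\}^v$.
\end{definition}

\noindent
Our main theorems only assume that \Quad{} is not subexponential. The next
lemma, which follows the idea of \cite{ALW14}, shows that this is implied by
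the assumption of the introduction.

\begin{lemma}\label{le:quad}
If \Quad{} is subexponential, then so are Knapsack and Max-Cut.
\end{lemma}

\begin{proof}
We may take $v$ to be large. The size of a cut minus a target value is an
instance of \Quad{}, and we can try all target values.

Now consider a Knapsack instance. If it has more than $2^v$ bits, exhaustive
search takes polynomial time. Otherwise, the nonzero numbers among the $2^v$
differences $\sum_j a_jx_j-a_0$ have $O(2^{2v})$ prime divisors altogether.
With high probability, a random prime $\pi$ with $4v$ bits is none of these.
Reduce all numbers modulo $\pi$ and try the targets $(a_0\bmod\pi)+u\pi$ for
$0\le u\le v$. We may therefore assume that all numbers have $O(v)$ bits.

Let $H$ be the least power of two above $v$, so $H\le2v$, and let $a_{j,h}$ be
the digits of $a_j$ in base $H$. There are $O(v/\log H)$ digit positions. The
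Knapsack equation holds if and only if there are carries $z_h$, the first and
the last being zero, with
\[
\sum_{j\ge1}a_{j,h}x_j+z_h-a_{0,h}-Hz_{h+1}=0\qquad\text{for every position }h.
\]
The carries lie in $\{0,\ldots,v\}$. We encode each by $\log H$ Boolean
variables, which adds $O(v)$ variables. Take the sum of the squares of the
left sides and make it multilinear. Its coefficients are $O(v^5)$, and it has
a Boolean zero exactly when the Knapsack instance has a solution.
\end{proof}

\begin{lemma}\label{le:isolate}
For every prime $p$, \Quad{} reduces in randomised polynomial time to counting,
modulo $p$, the Boolean zeros of polynomials of degree at most $2$ in the same
$v$ variables, with integer coefficients bounded by $v^{O(1)}$.
\end{lemma}

\begin{proof}
Let $Q$ be the instance, and let $B$ be the sum of the absolute values of its
coefficients. Choose $\rho_1,\ldots,\rho_v\in[2v]$ independently and uniformly.
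If $Q$ has a zero, then by the Isolation Lemma \cite{MVV87}, with probability
at least $1/2$ exactly one zero minimises $\rho\cdot x$. The zeros of
$Q+(B+1)(\rho\cdot x-s)$ are the zeros of $Q$ with $\rho\cdot x=s$. We accept
if their number is nonzero modulo $p$ for some $s\in\{0,\ldots,2v^2\}$, and we
repeat the test to reduce the error.
\end{proof}

\section{Weighted GXSAT}\label{se:weighted}

\noindent
In this section, we express a table system on $k$ variables by weighted
formulas with exactly $k$ clauses. We first describe the building blocks, then
the algorithm and its analysis.

Fix the arity $d$. Given a prime $p$ and a table system $W$ with parameters
$(k,N,B)$, put
\[
M=pkNB.
\]
In this section and the next, the constants in $O(\cdot)$ depend only on $d$.
Let $q_0$ be the least power of $p$ with $q_0\ge kNB$, so $q_0<M$. Put
$r=q_0^d$ and $q=r^2$. We work with the fields
\[
\F_{q_0}\ \subseteq\ K=\F_r\ \subseteq\ F=\F_q.
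\]
Note that $16\le r$, $q\le M^{2d}$, $(kN)^d\le r$ and $|W(x)|\le k^dB\le r$.
Since $r+1$ divides $q-1$, we can fix $\omega\in F^*$ of order $r+1$.

\subsection{Building blocks}

\noindent
Call a nonzero polynomial in $F[s]$ \emph{split} if it is a constant times a
product of factors $1+ws$ with $w\in F^*$. Equivalently, all its roots lie in
$F^*$. By \eqref{eq:gf}, a split polynomial evaluated at a monomial $t_S$ is,
up to a constant, the contribution of a group of weighted variables that occur
in the clauses of $S$.

The first block, due to Bose and Chowla \cite{BC62}, lets a single monomial
identify the values of $d$ table variables.

\begin{lemma}\label{le:encode}
There are injective maps $E_j\colon X_j\to K^*$ such that, for every
$d$-element set $S\subseteq[k]$, the map $E_S(x)=\prod_{j\in S}E_j(x_j)$ is
injective on $X_S$.
\end{lemma}

\begin{proof}
Choose distinct elements $c_{j,a}\in\F_{q_0}$ for the at most $kN$ pairs with
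$j\in[k]$ and $a\in X_j$. Let $\theta\in K$ have degree $d$ over $\F_{q_0}$,
and put $E_j(a)=\theta-c_{j,a}$. This is nonzero because $d\ge2$. Suppose that
$E_S(x)=E_S(x')$. Then
\[
\prod_{j\in S}(s-c_{j,x_j})-\prod_{j\in S}(s-c_{j,x'_j})
\]
is a polynomial over $\F_{q_0}$ of degree below $d$ that vanishes at $\theta$,
so it is zero. The two products therefore have the same roots, and $x=x'$.
\end{proof}

\noindent
The second block gives a weight to one point of $K$ and leaves the other
points unchanged. The larger field $F$ is needed to make this polynomial split.

\begin{lemma}\label{le:spike}
For every $\sigma\in K$ there is a split polynomial $g_\sigma$ of degree at
most $rq$ such that $g_\sigma(\sigma)=\omega$ and $g_\sigma(s)=1$ for all
$s\in K\setminus\{\sigma\}$.
\end{lemma}

\begin{proof}
For $\mu\in F$ with $\mu^{r+1}=1$ and $\mu\ne1$, let
\[
f_\mu(s)=\frac{(s-\sigma)^{r-1}-\mu}{1-\mu}.
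\]
This polynomial equals $1$ on $K\setminus\{\sigma\}$ and $\mu/(\mu-1)$ at
$\sigma$. In particular, $0$ is not a root. The map $\rho\mapsto\rho^{r-1}$
sends the cyclic group $F^*$ onto its subgroup of order $r+1$, and every fibre
has $r-1$ elements. Hence $f_\mu$ has $r-1$ roots in $F$, so it is split.

Put $\lambda=-\omega$. Then $\lambda\ne1$, and $\lambda^{r+1}=1$ because either
$r$ is odd or $p=2$. Define $g_\sigma=f_\lambda\cdot(f_{1/\lambda})^{q-2}$.
This polynomial is split, has degree $(r-1)(q-1)$ and equals $1$ on
$K\setminus\{\sigma\}$. Since $f_{1/\lambda}(\sigma)=1/(1-\lambda)$, and the
power $q-2$ inverts elements of $F^*$, we get
\[
g_\sigma(\sigma)=\frac{\lambda}{\lambda-1}\,(1-\lambda)=-\lambda=\omega.\qedhere
\]
\end{proof}

\noindent
The third block turns a sum over the field into a single coefficient. Put
\[
U(s)=(1-s^{q-1})^{q^3-1}\qquad\text{and}\qquad\beta=\deg U=(q-1)(q^3-1).
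\]
The roots of $U$ are the elements of $F^*$, so $U$ is split. Also
$q^3\le\beta<q^4$.

\begin{lemma}\label{le:sum}
If $P\in F[t_1,\ldots,t_k]$ has degree at most $q^3$ in each variable, then
\[
\sum_{t\in(F^*)^k}P(t)
=(-1)^k\,[t_1^\beta\cdots t_k^\beta]\Bigl(P\prod_{j=1}^kU(t_j)\Bigr).
\]
\end{lemma}

\begin{proof}
The sum $\sum_{s\in F^*}s^a$ is $-1$ if $q-1$ divides $a$, and $0$ otherwise.
So the left side is $(-1)^k$ times the sum of those coefficients of $P$ whose
exponents are all divisible by $q-1$. Since $q^3$ is a power of the
characteristic,
\[
U(s)=\frac{1-s^{(q-1)q^3}}{1-s^{q-1}}=1+s^{q-1}+s^{2(q-1)}+\cdots+s^\beta.
\]
All exponents of $P$ are at most $\beta$. Hence the coefficient on the right
collects exactly the same coefficients of $P$, each once.
\end{proof}

\subsection{Algorithm}

\noindent
Input: a prime $p$ and a table system $W$ of arity $d$.\\
Output: weighted formulas $\psi_0,\ldots,\psi_r$ and constants
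$\kappa_0,\ldots,\kappa_r\in F$.

\begin{enumerate}
\item Construct the fields, the maps $E_j$ and the polynomials $g_\sigma$.
\item For $j\in[k]$, let
$D_j(s)=\prod_{\sigma\in F^*\setminus E_j(X_j)}(s-\sigma)^{q-1}$.
\item For $e=0,\ldots,r$, let
\[
P_e=\prod_{j=1}^kD_j(t_j)\cdot\prod_{|S|=d}\ \prod_{a\in X_S}
g_{E_S(a)}(t_S)^{\,(eW_S(a))\bmod(r+1)}.
\]
\item Factor each of the univariate polynomials involved, to obtain
\[
(-1)^kP_e\prod_{j=1}^kU(t_j)=\kappa_e\prod_\nu(1+w_\nu t_{S_\nu}).
\]
\item Let $\psi_e$ have one variable $y_\nu$ of weight $w_\nu$ for each factor.
For $j\in[k]$, its $j$th clause is the $C^\beta$ clause that consists of all
$y_\nu$ with $j\in S_\nu$.
\end{enumerate}

\subsection{Analysis of the algorithm}

\noindent
The polynomial $D_j$ of Line 2 is split. It equals $1$ on $E_j(X_j)$ and $0$
on the rest of $F^*$. Hence $P_e$ vanishes at a point $t\in(F^*)^k$ unless
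$t=(E_1(x_1),\ldots,E_k(x_k))$ for some $x$, which is then unique. At such a
point, $t_S=E_S(x_S)$ lies in $K$. By Lemmas~\ref{le:encode}
and~\ref{le:spike}, $g_{E_S(a)}(t_S)$ is $\omega$ for $a=x_S$ and $1$ for every
other $a$. Therefore
\[
\sum_{t\in(F^*)^k}P_e(t)=\sum_x\omega^{eW(x)}.
\]
The sum $\sum_{e=0}^r\omega^{eW(x)}$ is zero unless $r+1$ divides $W(x)$. As
$|W(x)|\le r$, this happens only when $W(x)=0$, and then the sum is $r+1$,
which equals $1$ in $F$. So, in $F$,
\begin{equation}\label{eq:total}
\sum_{e=0}^r\ \sum_{t\in(F^*)^k}P_e(t)=z(W).
\end{equation}

Line 4 is possible because $D_j$, $g_\sigma$ and $U$ are split. We now count
the factors. The polynomials $D_j$ contribute at most $kq^2$. There are at most
$(kN)^d\le r$ pairs $(S,a)$, each with an exponent at most $r$ and a polynomial
of degree at most $rq$. So $P_e$ contributes at most
$kq^2+r^3q\le2rq^2\le q^3$ factors. In particular, its degree in each variable
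is at most $q^3$. Lemma~\ref{le:sum} and \eqref{eq:gf} now show that the inner
sum in \eqref{eq:total} equals $\kappa_eZ(\psi_e)$. Including the factors of
$U$, the formula $\psi_e$ has at most $q^3+kq^4\le q^5$ variables.

The fields, the elements $\theta$ and $\omega$, and all roots can be found by
exhaustive search. No multivariate product is ever expanded. The running time
is therefore $M^{O(1)}$.

For the integer reading, replace each variable of weight $w$ by $q^4-1$
variables of weight $-w$ in the same clauses. Together they contribute
\[
(1+wt_S)^{-(q^4-1)}=\frac{1+wt_S}{1+(wt_S)^{q^4}}.
\]
Since $\beta<q^4$, the denominators do not affect the coefficient of
$t_1^\beta\cdots t_k^\beta$. We have proved the following result.

\begin{theorem}\label{th:weighted}
Fix $d\ge2$. Given a prime $p$ and a table system $W$ of arity $d$, one can
compute deterministically, in time $M^{O(1)}$, constants $\kappa_e\in F$ and
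weighted formulas $\psi_e$ such that
\[
z(W)=\sum_{e=0}^r\kappa_eZ(\psi_e)\qquad\text{in }F.
\]
Each $\psi_e$ has $k$ clauses, demands below $q^4$ and at most $q^5$ variables.
The same holds in the integer reading, with at most $q^9$ variables.
\end{theorem}

\section{Removing the Weights}\label{se:unweighted}

\noindent
In this section, we compute $Z(\psi)$, for a formula $\psi$ from
Theorem~\ref{th:weighted}, from unweighted counts. Let $\gamma$ generate $F^*$
and write $w_\nu=\gamma^{e_\nu}$ with $0\le e_\nu\le q-2$. The weight of a
solution $y$ depends only on $\sum_\nu e_\nu y_\nu$ modulo $q-1$, and we record
this sum in a few additional clauses. The first method below produces plain
formulas. The second needs only polynomially many queries.

\subsection{Plain formulas}

\noindent
Input: the formula $\psi$, with variables $y_1,y_2,\ldots$, and an integer
$\Delta\ge1$.\\
Output: $Z(\psi)$.

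\begin{enumerate}
\item Put $L=\lceil20d\log M/\log(\Delta+1)\rceil$.
\item Give $y_\nu$ the tag $\tau_\nu=e_\nu+(q-1)(\nu-1)$. Let
$\tau_{\nu,0},\ldots,\tau_{\nu,L-1}$ be its digits in base $\Delta+1$.
\item For every $u=(u_0,\ldots,u_{L-1})\in\{0,\ldots,q^{15}\}^L$, form
$\varphi_u$ from the clauses of $\psi$ and $L$ new clauses. The new clause
number $h$ has demand $u_h$ and contains $\tau_{\nu,h}$ copies of $y_\nu$, for
every $\nu$.
\item Return $\sum_u(\#\varphi_u\bmod p)\,\gamma^{\sum_hu_h(\Delta+1)^h}$.
\end{enumerate}

\noindent
The analysis is the same in both readings. The tags are smaller than
$q^{10}\le M^{20d}\le(\Delta+1)^L$, so $L$ digits suffice in Line 2. The tags
are distinct, so each $\varphi_u$ is plain, and its multiplicity is at most
$\Delta$.

Let $y$ be a solution of $\psi$. Every variable occurs in a clause, so
$\sum_\nu y_\nu\le k\beta\le q^5$. Hence
$\sum_\nu\tau_{\nu,h}y_\nu\le q^{15}$ for every $h$, and $y$ solves exactly one
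of the formulas $\varphi_u$. For this $u$,
\[
\gamma^{\sum_hu_h(\Delta+1)^h}=\gamma^{\sum_\nu\tau_\nu y_\nu}
=\prod_\nu w_\nu^{y_\nu}.
\]
So Line 4 returns $Z(\psi)$. The number of queries is
$(q^{15}+1)^L=M^{O(L)}$. Together with Theorem~\ref{th:weighted}, this gives
our main reduction.

\begin{theorem}\label{th:plain}
Fix $d\ge2$. Let $p$ be a prime, let $\Delta\ge1$, and let $W$ be a table
system of arity $d$ with parameters $(k,N,B)$. Put $M=pkNB$ and
$L=\lceil20d\log M/\log(\Delta+1)\rceil$. Then $z(W)\bmod p$ can be computed
deterministically in time $M^{O(L)}$ with queries for $\#\varphi\bmod p$. Every
queried formula is plain and has $k+L$ clauses, multiplicity at most $\Delta$,
demands at most $M^{30d}$ and length $M^{O(1)}$. The same holds in the integer
reading.
\end{theorem}

\subsection{Polynomially many queries}

\noindent
Here $\psi$ is Boolean and has $n\le q^5$ variables, so
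$\sum_\nu e_\nu y_\nu<q^6$. It suffices to count modulo $p$, for each integer
$0\le u<q^6$, the solutions of $\psi$ with $\sum_\nu e_\nu y_\nu=u$.

Let $J=\lceil6\log q\rceil$, and let $e_{\nu,h}$ and $u_h$ be the binary digits
of $e_\nu$ and $u$. Consider the equations
\[
\sum_\nu e_{\nu,h}y_\nu+z_h=u_h+z_{h+1}+z'_{h+1}\quad(0\le h<J),
\qquad z_h=z'_h\quad(0<h<J),
\]
where $z_0=z_J=z'_J=0$. They describe binary addition with carries $z_h$. For
a given $y$, they have a solution in nonnegative integers exactly when
$\sum_\nu e_\nu y_\nu=u$. That solution is unique, and $2z_{h+1}\le n+z_h$
shows that every carry is at most $n$.

For $0<h<J$, replace each of $z_h$ and $z'_h$ by a sum of $q^6-1$ new Boolean
variables. A vector $y$ with $\sum_\nu e_\nu y_\nu=u$ then has
$\prod_h\binom{q^6-1}{z_h}^2$ extensions, and every other $y$ has none. Modulo
$p$ we have $(1-s)^{q^6-1}=\sum_{z<q^6}s^z$, so each of these binomial
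coefficients is $\pm1$. The number of extensions is thus $1$ modulo $p$.

Finally, all coefficients in the new equations are $0$ or $\pm1$. Replacing
each term $-y$ by $\neg y-1$ turns these equations into single occurrence
clauses. This proves the next theorem.

\begin{theorem}\label{th:few}
Fix $d\ge2$. With $p$, $W$ and $M$ as in Theorem~\ref{th:plain},
$z(W)\bmod p$ can be computed deterministically in time $M^{O(1)}$ with queries
for $\#\varphi\bmod p$ on single occurrence formulas with $k+O(\log M)$ clauses
and length $M^{O(1)}$.
\end{theorem}

\section{Lower Bounds}

\noindent
We now choose the parameters of the reduction. The counting algorithms in this
section may be randomised with bounded error, since polynomially many
repetitions of each query make all answers correct with high probability. An
exact counter also counts modulo every prime.

For the first two subsections, suppose that \Quad{} is not subexponential. Fix
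$\varepsilon_0>0$ such that it has no randomised algorithm with running time
$O(2^{\varepsilon_0v})$, and fix a prime $p$. By Lemma~\ref{le:isolate}, we
reach a contradiction if we can count the zeros of the polynomials in that
lemma modulo $p$ in time $O(2^{\varepsilon_0v/2})$. Cutting such a polynomial
into $k\le v$ blocks gives a table system with
\begin{equation}\label{eq:M}
d=2\qquad\text{and}\qquad\log M=v/k+O(\log v).
\end{equation}
All estimates below are for sufficiently large $v$.

\subsection{Single occurrence}

\noindent
Fix a rational $\delta$ with $0<\delta\le1$. Suppose that an algorithm counts
modulo $p$ in time $2^{cm^{1+\delta}}\ell^{O(1)}$ on plain single occurrence
formulas whose demands are at most $2^{m^\delta}$. Let $C\ge120$ be a constant,
and apply Theorem~\ref{th:plain} with
\[
\Delta=1\qquad\text{and}\qquad k=\lceil Cv^{1/(1+\delta)}\rceil.
\]
By \eqref{eq:M}, $\log M\le2v^{\delta/(1+\delta)}/C$. This has the following
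consequences.
\begin{itemize}
\item We have $L=\lceil40\log M\rceil\le k$, so every query has $k\le m\le2k$
clauses.
\item The demands are at most $M^{60}$, and
$60\log M\le v^{\delta/(1+\delta)}\le m^\delta$. So the assumed algorithm
applies to every query.
\item The time of the reduction, and hence the number of queries, is
$M^{O(L)}=2^{O(v/C^2)}$. Here we use $2\delta/(1+\delta)\le1$, and the constant
in the exponent is absolute.
\item We have $m^{1+\delta}\le16C^2v$ and $\ell=2^{o(v)}$, so one query takes
time $2^{16cC^2v+o(v)}$.
\end{itemize}
The total time is $2^{O(v/C^2)+16cC^2v+o(v)}$. If we first choose $C$ large and
then $c$ small, both depending only on $\varepsilon_0$, this is
$O(2^{\varepsilon_0v/2})$. We have proved the following result.

\begin{theorem}\label{th:single}
Assume that \Quad{} is not subexponential; by Lemma~\ref{le:quad}, it suffices
that Knapsack or Max-Cut is not. Then there is a constant $c>0$ with the
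following property. For every prime $p$ and every rational $0<\delta\le1$, no
algorithm computes $\#\varphi\bmod p$ in time
\[
2^{cm^{1+\delta}}\ell^{O(1)}
\]
on all plain single occurrence formulas with $m$ clauses and demands at most
$2^{m^\delta}$. In particular, neither exact nor modular counting is possible
in time $2^{cm^2}\ell^{O(1)}$ on plain single occurrence formulas. The same
holds in the integer reading.
\end{theorem}

\subsection{Multi-occurrences}

\noindent
Now the number of clauses stays constant and the multiplicity grows. Suppose
that an algorithm counts modulo $p$ on plain formulas in time
$f(m)\Delta^{cm^2}\ell^a$, where $a$ is a constant. Let $C\ge2$ and $L_0\ge1$
be integer constants, and apply Theorem~\ref{th:plain} with
\[
k=CL_0\qquad\text{and}\qquad\Delta=\lceil M^{40/L_0}\rceil.
\]
By \eqref{eq:M}, $M\le2^{2v/k}$. Also $L\le L_0$, so $m\le2k$ and $f(m)$ is
bounded by a constant. The costs are as follows.
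\begin{itemize}
\item The reduction takes time $M^{O(L_0)}=2^{O(v/C)}$.
\item Since $\Delta\le2M^{40/L_0}$, we have
$\Delta^{cm^2}=O(M^{160ck^2/L_0})=O(2^{320cCv})$.
\item The polynomial factor is $\ell^a=M^{O(a)}=2^{O(av/k)}$.
\end{itemize}
The constants hidden in the exponents are absolute. Choose $C$ and then $c$,
depending only on $\varepsilon_0$, so that each of the first two exponents is
at most $\varepsilon_0v/6$. For the given algorithm, choose $L_0$ so large that
the third exponent is also at most $\varepsilon_0v/6$. The total time is again
$O(2^{\varepsilon_0v/2})$, which gives the second lower bound.

\begin{theorem}\label{th:multi}
Assume that \Quad{} is not subexponential. Then there is a constant $c>0$ such
that, for every prime $p$ and every function $f$, no algorithm computes
$\#\varphi\bmod p$ in time $f(m)\Delta^{cm^2}\ell^{O(1)}$ on all plain formulas
with $m$ clauses and multiplicity at most $\Delta$. The same holds in the
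integer reading.
\end{theorem}

\noindent
This does not conflict with the faster decision algorithms of
\cite{CMZ26,EW20}. The reduction uses the residues of the counts, and these
are not determined by whether the formulas are satisfiable.

\subsection{Other assumptions}

\noindent
With an exact counter we may run the reductions for several primes and apply
the Chinese Remainder Theorem. If $z(W)\le2^s$, then the first $s+1$ primes
suffice, and they are polynomially bounded in $s$.

First, take a 3-CNF formula on $v$ variables without repeated clauses. The
number of falsified clauses is a polynomial of degree at most $3$ with
polynomially bounded coefficients, and its zeros are the satisfying
assignments. For a rational $0<\varepsilon\le1$, cut it into
$k=\lceil v^{1/2+\varepsilon/8}\rceil$ blocks and apply
Theorem~\ref{th:plain} with $\Delta=1$. Both $\log M$ and $L$ are
$O(v^{1/2-\varepsilon/8})$, so the reduction takes time
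$2^{O(v^{1-\varepsilon/4})}$. The queries have $m=O(k)$ clauses, and
$m^{2-\varepsilon}=O(v^{1-\varepsilon/4})$.

Second, take a graph on the vertex set $[N]$ and let $2\le k\le C\log N$ for a
constant $C$. Put $X_1=\cdots=X_k=[N]$. For $j<j'$, let $W_{\{j,j'\}}(x_j,x_{j'})$
be $0$ if $x_j<x_{j'}$ and the two vertices are adjacent, and $1$ otherwise.
Then $z(W)$ is the number of $k$-cliques. The reduction of Theorem~\ref{th:few}
runs in time $N^{O(1)}$, and its queries have $m=O(\log N)$ clauses. These two
constructions give the next theorem.

\begin{theorem}\label{th:other}
\leavevmode
\begin{enumerate}
\item Let $0<\varepsilon\le1$ be rational. If $\#\varphi$ can be computed in
time $2^{O(m^{2-\varepsilon})}\ell^{O(1)}$ on plain single occurrence formulas,
then \textup{\#3SAT} on $v$ variables can be solved in time
$2^{O(v^{1-\varepsilon/4})}$ times a polynomial.
\item Suppose that, for every $c>0$, $\#\varphi$ can be computed in time
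$2^{cm^2}\ell^{O(1)}$ on single occurrence formulas. Then, for all constants
$C,\varepsilon>0$, the cliques of a given size $k\le C\log N$ in a graph with
$N$ vertices can be counted in time $O(N^{\varepsilon\log N})$.
\end{enumerate}
\end{theorem}

\noindent
The first conclusion would refute Weak \#ETH, one of the hypotheses considered
after the refutation of ETH \cite{MIT26}. The second would improve on the known
$N^{O(\log N)}$ time for detecting planted cliques; see \cite{MRS21}.

\subsection{Closest String}

\noindent
Given binary strings of equal length and a radius, a \emph{centre} is a binary
string whose Hamming distance to each of them is at most the radius. We adapt a
reduction of Rohwedder and W\k{e}grzycki \cite{RW24} so that it preserves the
number of solutions.

Let $Ay=b$ be a plain single occurrence formula with $n$ variables and rows
$A_1,\ldots,A_m$, where $m\ge1$. Write $|y|$ for the number of ones in $y$. We
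count the solutions with $|y|=s$ separately for each $s$. They are the strings
at distance exactly $s$ from $0^n$ and at distance exactly $|A_j|+s-2b_j$ from
$A_j$, for every $j$. This gives $m+1$ conditions of the form
$\mathrm{dist}(y,u)=\rho$. We may assume $0\le\rho\le n$, as otherwise there is
no solution.

Append two blocks of $n$ positions. For each condition, form the two strings
that begin with $u$ and with its complement. In one of the new blocks, continue
them with $1^{n-\rho}0^\rho$ and $0^{n-\rho}1^\rho$, respectively. Fill the other
block with zeros in both strings. The zero block is the first block for the
condition $|y|=s$ and the second block for all other conditions. Let the radius
be $n$.

The distances from a candidate to the two strings of a pair add up to $2n$ plus
twice its number of ones in the zero block of that pair. Hence every centre has
the form $y0^{2n}$. For such a string, the two distance bounds say that
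$\mathrm{dist}(y,u)\le\rho$ and $\mathrm{dist}(y,u)\ge\rho$. So the centres of
these $2m+2$ strings correspond bijectively to the solutions with $|y|=s$, and
Theorem~\ref{th:single} applies.

\begin{corollary}
If \Quad{} is not subexponential, then there is a constant $c>0$ such that the
centres of $m$ binary strings of length $n$ cannot be counted, exactly or modulo
a fixed prime, in time $2^{cm^2}n^{O(1)}$.
\end{corollary}

\section{Matching Algorithms}

\noindent
Let $\varphi$ have $n$ Boolean variables, $m$ clauses, multiplicity at most
$\Delta$ and demand vector $b$. If a demand exceeds the size of its clause, we
return $0$. Let $a_\nu,a'_\nu\in\{0,\ldots,\Delta\}^m$ list the occurrences of
$y_\nu$ and of $\neg y_\nu$ in the clauses. Then
\[
\#\varphi=[t^b]\Phi,\qquad\text{where }
\Phi=\prod_{\nu=1}^n(t^{a_\nu}+t^{a'_\nu}).
\]

\subsection{Exact counting}

\noindent
If the demands are at most $i$, we multiply the factors one at a time and
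discard every monomial with an exponent above $i$. This takes time
$(i+1)^m\ell^{O(1)}$. A plain formula has $n\le(\Delta+1)^m$, so we may take
$i+1\le(\Delta+1)^{m+1}$.

Polynomial space can be achieved by evaluation, as in the work of Lokshtanov
and Nederlof \cite{LN10}. For a prime $\pi>\ell+1$, all exponents of
$t^{-b}\Phi$ have absolute value below $\pi-1$. The power sums used in
Lemma~\ref{le:sum} therefore give
\[
\#\varphi\equiv(-1)^m\sum_{t\in(\F_\pi^*)^m}t^{-b}\Phi(t)\pmod\pi.
\]
The first $n+1$ such primes determine $\#\varphi$. This takes time
$\ell^{O(m)}$, and plain formulas have $\ell=(\Delta+1)^{O(m)}$.

\subsection{Modular counting}

\noindent
For a fixed prime $p$, we process the demands digit by digit, following the
standard method for coefficients of powers modulo $p$; see \cite{RZ14}. The
product $\Phi$ has at most $(\Delta+1)^{2m}$ distinct factors. Write the number
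of copies of each factor in base $p$ and use $g(t)^p\equiv g(t^p)$, where
$t^p=(t_1^p,\ldots,t_m^p)$. This gives
\[
\Phi(t)\equiv\Phi_0(t)\,\Phi_1(t^p)\,\Phi_2(t^{p^2})\cdots\pmod p,
\]
where each $\Phi_s$ contains each distinct factor at most $p-1$ times. Its
degree in each variable is thus at most $D=(p-1)\Delta(\Delta+1)^{2m}$. Let
$b^{(s)}$ be the vector of the base $p$ digits of $b$ in position $s$. Over
$\F_p$, define
\[
G_0=1,\qquad
G_{s+1}=\sum_\alpha\bigl([t^{p\alpha+b^{(s)}}](G_s\Phi_s)\bigr)\,t^\alpha.
\]
We claim that, for every $s$,
\[
\#\varphi\equiv[t^{\lfloor b/p^s\rfloor}]\;
G_s(t)\,\Phi_s(t)\,\Phi_{s+1}(t^p)\cdots\pmod p.
\]
This is clear for $s=0$. The factors after $\Phi_s$ only have exponents
divisible by $p$. So only those monomials of $G_s\Phi_s$ whose exponent is
congruent to $b^{(s)}$ modulo $p$ can contribute, and this is the induction
step. Once $p^s>\ell$, the answer is the constant term of $G_s$. By induction,
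every $G_s$ has degree at most $2D/p\le D$ in each variable, so each step takes
time $(2D+1)^{O(m)}$. We obtain the following bounds.

\begin{theorem}\label{th:upper}
Let $\varphi$ have $m$ clauses, length $\ell$, multiplicity at most $\Delta$
and demands at most $i$.
\begin{enumerate}
\item $\#\varphi$ can be computed in time $(i+1)^m\ell^{O(1)}$.
\item If $\varphi$ is plain, then $\#\varphi$ can be computed in time
$(\Delta+1)^{O(m^2)}\ell^{O(1)}$ and polynomial space.
\item For every fixed prime $p$, $\#\varphi\bmod p$ can be computed in time
$(\Delta+1)^{O(m^2)}\ell^{O(1)}$.
\end{enumerate}
\end{theorem}

\section{Summary and Future Work}

\noindent
We reduced Knapsack with $v$ items to counting the solutions of GXSAT formulas
with $O(\sqrt v)$ clauses. Suppose that Knapsack or Max-Cut is not
subexponential. Then counting on single occurrence formulas with demands up to
$2^{m^\delta}$ takes time $2^{\Theta(m^{1+\delta})}$, up to polynomial factors,
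for every rational $0<\delta\le1$. So in this range larger demands make counting
strictly harder. For counting modulo a fixed prime, the growth stops at
$2^{\Theta(m^2)}$. With multi-occurrences, the optimal exponent of $\Delta$ is
$\Theta(m^2)$, both for modular counting and for exact counting on plain
formulas, whereas $m+\varepsilon$ suffices for satisfiability.

Our results do not settle the ILP Hypothesis, which concerns the decision
problem. They show that, under our assumption, an algorithm refuting it cannot
be extended to compute even the parity of the number of solutions within the
same time.

We made no attempt to optimise the constants in the exponents. Dynamic
programming on plain formulas gives $(\Delta+1)^{m^2+m}$, and it would be
interesting to know whether the leading constant $1$ is optimal. It would also
be interesting to find a converse reduction, showing that subexponential
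counting for Knapsack gives time $2^{o(m^2)}$ on plain single occurrence
formulas.

\end{document}
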